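\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=.2em}

\title{Gambling Contests with Rank Feedback:\\
First-Best Design and the Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Seel--Strack contest with nonpositive drift when the $n$ players can pause and resume their Brownian motions and are told their current rank and the number of solvent players. Levels change in ticks of arbitrary size, and the contest closes once all solvent players are sure of the top prize. If $k$ equal prizes are offered, all Nash equilibria have the same outcome, that of an ascending auction. The expected performance at rank~$k$ is then within one tick of the best that a fully informed planner can achieve. Thus the optimal design of the mean field game is first-best, up to one tick, for every~$n$. Without feedback and with zero drift, the same design asymptotically attains only half of this value. For general rewards, with ruined players ranked by their time of ruin, we construct an equilibrium and show that in every equilibrium, each player who misses the top prize is ruined. As $n\to\infty$ and the tick vanishes, the equilibria therefore converge to the unique mean field equilibrium if the reward is a cut-off, and stay away from it for every other reward, however smooth.
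\end{abstract}

\section{Introduction}

In the contest of Seel and Strack~\cite{SS}, each of $n$ players stops a Brownian motion that is absorbed at zero and is paid according to the rank of her final level. Nutz and Zhang~\cite{NZ} solved the mean field version of this game and the associated design problem. A principal who cares about the level at the top $\alpha$-quantile should split her budget equally among the best fraction~$\alpha$ of the players, and this cut-off reward does as well as a planner who dictates the strategies. They also observed numerically that the prescription fails in the game that it is meant to approximate. With zero drift and a large finite number of players, it delivers about half of the predicted performance.

In these models, a player sees nothing but her own process. Many contests instead report interim standings. The mean field game cannot detect this difference: with a continuum of independent players the population is deterministic, so that a report of one's rank contains no news. We show that for finite~$n$, such reports reverse the conclusions of~\cite{NZ}. Under rank feedback, the mean field design is optimal at every population size and in every equilibrium. On the other hand, the mean field equilibrium ceases to be the limit of the $n$-player equilibria for all rewards \emph{except} cut-offs.

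Our model has nonpositive drift, as does the design problem in~\cite{NZ}. Each player is told at least her rank and the number of solvent players, and she can pause and resume her process in response. Without feedback, pausing would not enlarge the set of attainable distributions. Levels change in ticks of an arbitrary size $\Delta>0$, which plays the role of the minimum increment in an auction. The contest closes when all solvent players are sure of the top prize. Ruined players are ranked by their time of ruin; this convention is irrelevant for cut-off rewards, and we examine other conventions at the end of the paper.

The private contest has been extended to general diffusions, initial laws and rewards in \cite{FH1,FH2,FN,NZdesign}. That a leader should play safe and a trailing player should gamble is a familiar theme in races with observable positions; see \cite{AC,CHS}. The closest dynamic model is~\cite{AKWZ}, where players choose a volatility, bounded away from zero, and a top fraction wins a prize. There, a threshold rule of this type solves the mean field game and is an approximate equilibrium for large~$n$. Feedback has been studied as a design instrument in~\cite{EGKR}, for contests driven by costly effort. We are not aware of earlier results on first-best implementation through feedback in the Seel--Strack model.

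\paragraph{Equilibrium.}
Let $k$ be the number of ranks that receive the top prize and let $M_i$ be the maximum of the $i$-th Brownian motion before absorption. Nobody knows $M_i$ in advance, yet it acts like a bidder's value in the ascending auction of~\cite{Vickrey}. A player who gambles exactly when she is outside the top~$k$ wins whenever her maximum is among the $k$ largest, whatever the others do. For $k$ equal prizes, Theorem~\ref{th:eq} shows that this determines the outcome of \emph{all} Nash equilibria: $n-k$ players are ruined, and the winners finish within one tick of the $(k+1)$-th largest maximum $M_{(k+1)}$. Any additional information given to the players is irrelevant. For general rewards we construct an equilibrium with the same final levels. We do not claim uniqueness in that case, but we prove that every equilibrium leaves at most $k$ players solvent.

\paragraph{Optimal Reward Design.}
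Consider a planner who observes everything and can run, pause and stop each process at will, without ticks. Theorem~\ref{th:planner} shows that her optimal performance at rank~$k$ is exactly $M_{(k+1)}$, simultaneously for all increasing concave utilities. The proof writes the current level as an expected function of the future maximum, as in the decompositions of~\cite{EM}, and then uses the pointwise maximization that Myerson~\cite{Myerson} applied to virtual values. It follows that the cut-off at~$k$ with rank feedback is first-best up to one tick (Theorem~\ref{th:design}). For zero drift, the planner's value equals the mean field value for every~$n$, and for negative drift the gap is $O(1/n)$ when $k/n\to\alpha\in(0,1)$. By contrast, any scheme in which the players act independently loses at least a multiple of $\sqrt{\log n/n}$. We also prove the factor one half that was seen numerically in~\cite{NZ}.

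\paragraph{Mean Field Approximation.}
In the private contest, the $n$-player equilibria converge to the mean field equilibrium for every reward, and the mean field strategy is an approximate equilibrium precisely for the continuous rewards \cite[Theorems~5.1 and~5.4]{NZ}. Under rank feedback, the $n$-player equilibria converge to the mean field equilibrium precisely for the cut-off rewards (Theorem~\ref{th:limit}). If the reward is strictly decreasing, the mean field equilibrium has no atoms, whereas all players but one are ruined in every $n$-player equilibrium. The reason is that the last solvent player has nothing to lose, and once she is gone, the same holds for the next one.

For nondegenerate diffusions on a finite horizon, limits of closed-loop equilibria are weak mean field equilibria~\cite{Lacker}. Additional limits can be sustained by punishments~\cite{CR,DGG}, and when there are several mean field equilibria, some may fail to be limits~\cite{NST}. Here the mean field equilibrium is unique and no sequence of Nash equilibria approaches it. This is a statement about exact equilibria. It extends to $\eps$-equilibria and to any ranking of the ruined players if $\eps$ and the tick are small enough depending on~$n$ (Proposition~\ref{pr:ties}).

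\section{Equilibrium with Rank Feedback}\label{se:model}

Throughout, $x_0,\sigma>0$ and $\mu\le0$. Let $X^1,\dots,X^n$ be independent Brownian motions with initial value~$x_0$, drift~$\mu$ and volatility~$\sigma$, absorbed at zero. With $\gamma=-2\mu/\sigma^2$, their scale function is
\[
h(x)=\frac{e^{\gamma x}-1}{e^{\gamma x_0}-1}\quad\text{if }\mu<0,
\qquad h(x)=\frac{x}{x_0}\quad\text{if }\mu=0.
\]
It is convex and increasing, with $h(0)=0$, $h(x_0)=1$ and $h(\infty)=\infty$. Absorption occurs a.s., and a process started at~$x$ reaches $y\ge x$ with probability $h(x)/h(y)$. In particular, the maxima $M_i=\sup_s X^i_s$ satisfy
\begin{equation}\label{eq:pareto}
P(h(M_i)\ge w)=1/w,\qquad w\ge1.
\end{equation}
We write $y_{(1)}\ge\dots\ge y_{(n)}$ for the decreasing rearrangement of a vector~$y$. A \emph{reward vector} satisfies $R_1\ge\dots\ge R_n$ and $R_1>R_n$. We denote by $k=k(R)$ the number of its entries that equal~$R_1$, and we call $R$ a \emph{cut-off at~$k$} if $R_{k+1}=R_n$.

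Fix a \emph{tick} $\Delta>0$ such that $x_0/\Delta$ is an integer. Play takes place in periods $t=0,1,\dots$, and $Z^i_t$ is the level of player~$i$ at the start of period~$t$, with $Z^i_0=x_0$. She is \emph{solvent} if $Z^i_t>0$ and \emph{ruined} otherwise. In each period, the solvent players simultaneously decide whether to \emph{wait} or to \emph{move}. A player who moves runs her Brownian motion, from where she left it, until it has changed by~$\pm\Delta$. Thus each player advances at her own pace along a nearest-neighbor random walk.

Ties are broken by a uniformly random permutation~$\pi$ of $\{1,\dots,n\}$, drawn at the outset. The \emph{score} of player~$i$ at level~$z$ is $z-\pi(i)\Delta/(n+1)$, so that different players never have the same score. Solvent players are ranked by score. Ruined players are ranked below them, a later ruin being better and simultaneous ruins being ordered by score. A solvent player whose current rank is at most~$k$ is called a \emph{leader}. The contest \emph{closes} as soon as at most $k$ players are solvent, and no moves are made afterwards. Whether or not it closes, there are only finitely many moves, because each walk is absorbed. We denote by $T<\infty$ the first period from which on nobody moves and by $Y_i=Z^i_T$ the final levels. The player with final rank~$j$ receives~$R_j$.

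It remains to specify the information. Let $U$ be a random element containing all randomization devices of the organizer and the players; the Brownian motions, $\pi$ and~$U$ are independent. At the start of period~$t$, each player receives a signal which is a measurable function of $(U,\pi,Z_0,\dots,Z_t)$. Such a system of signals is called \emph{rank feedback} if it reveals to each solvent player her own level, her current rank and the number of solvent players. It may reveal more. For instance, the \emph{public leaderboard} shows $(\pi,Z_t)$ to everyone. A strategy selects an action in each period as a measurable function of the player's signals so far. A profile of strategies is an \emph{equilibrium} if no player can raise her expected prize by changing her strategy, and an \emph{$\eps$-equilibrium} if she cannot raise it by more than~$\eps$. No symmetry, Markov property or subgame perfection is required.

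Two strategies are available under any rank feedback. The \emph{safe strategy} is to move if and only if one is not a leader. The \emph{laggard strategy} is to move if and only if one is ranked last among the solvent players.

\begin{theorem}\label{th:eq}
Let $\mu\le0$. Consider any reward vector~$R$, any tick~$\Delta$ and any rank feedback, and let $k=k(R)$.
\begin{enumerate}
\item The profile of laggard strategies is an equilibrium. Its final levels satisfy
\begin{equation}\label{eq:outcome}
|Y_{(j)}-M_{(k+1)}|\le\Delta\quad\text{for }j\le k,
\qquad Y_{(j)}=0\quad\text{for }j>k.
\end{equation}
\item In every equilibrium the contest closes a.s.; that is, $Y_{(k+1)}=0$.
\item If $R$ is a cut-off, the profile of safe strategies is also an equilibrium, and all equilibria have a.s.\ the same final levels $(Y_1,\dots,Y_n)$. In particular, \eqref{eq:outcome} holds in every equilibrium.
\end{enumerate}
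\end{theorem}

\begin{remark}\label{rk:expost}
The proof shows that the laggard strategy is a best response path by path, hence even for a player who knows all the Brownian paths in advance. The argument applies after any history, so that under the public leaderboard the equilibrium in~(i) is subgame perfect.
\end{remark}

\begin{remark}\label{rk:rules}
If $R$ is a cut-off, (ii) and~(iii) hold with the same proofs for any rule that orders the ruined players among themselves, including the uniform lottery of~\cite{NZ}. The closing rule is needed for the uniqueness in~(iii). Without it, winners who have secured their prize would be indifferent to further gambles that avoid ruin.
\end{remark}

\section{Proof of Theorem~\ref{th:eq}}\label{se:proof}

All strategy profiles are realized on the same Brownian paths. The \emph{unused walk} of player~$i$ at time~$t$ is the sequence of levels, starting with~$Z^i_t$, that she would visit if she kept moving until ruin. The set of players who move in period~$t$ is measurable with respect to $\cH_t=\sigma(U,\pi,Z_0,\dots,Z_t)$. By induction on~$t$, it follows that given~$\cH_t$, the unused walks are independent copies of the random walk started at the levels~$Z^i_t$.

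The \emph{ceiling} $C^i_t$ is the highest score along the unused walk of player~$i$. It is at least her current score, and it is positive if and only if she is solvent. It never increases, and it can decrease only when she moves from a score equal to her ceiling. Let $\rho^i_t$ be the rank of $C^i_t$ among $C^1_t,\dots,C^n_t$, rank one being the largest, and set
\[
W=\{i:\rho^i_0\le k\}.
\]
The initial ceilings and the set~$W$ do not depend on the strategies. Note that $C^i_0$ is the score of player~$i$ at the level $\Delta\lfloor M_i/\Delta\rfloor$.

\subsection{Ceilings and Final Levels}

The two lemmas of this subsection hold path by path.

\begin{lemma}\label{le:safe}
Suppose that player~$i$ is solvent at time~$s$, that $\rho^i_s\le k$, and that she does not move as a leader in any period $t\ge s$. Then she is never ruined and $\rho^i_t\le k$ for all $t\ge s$. If in addition she follows the safe strategy from some period on, she receives~$R_1$.
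\end{lemma}

\begin{proof}
We show by induction that $C^i_t=C^i_s$ and $\rho^i_t\le k$ for $t\ge s$. If her score at time~$t$ is below her ceiling, a move does not change the ceiling. If it equals her ceiling, only players with a higher ceiling can be ahead of her. There are at most $k-1$ of those, so she is a leader and waits. In both cases $C^i_{t+1}=C^i_t$, and since the other ceilings do not increase, $\rho^i_{t+1}\le k$. As $C^i_t=C^i_s>0$, she remains solvent.

If the contest closes, she is one of at most $k$ solvent players and receives~$R_1$. If it does not, she waits in all periods $t\ge T$. Under the safe strategy, this means that she is a leader in the final ranking.
\end{proof}

\begin{lemma}\label{le:outcome}
Suppose that no leader ever moves and that the contest closes. Let $c$ be the $(k+1)$-th largest initial ceiling. Then the players outside~$W$ are ruined, and each player in~$W$ finishes at the first point of her walk where her score exceeds~$c$. Moreover, \eqref{eq:outcome} holds.
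\end{lemma}

\begin{proof}
The $k$ players in~$W$ remain solvent by Lemma~\ref{le:safe}. As the contest closes, all others are ruined. In particular, the player with ceiling~$c$ moves from the score~$c$ in some period. She is not a leader then, so $k$ players have scores above~$c$. Only members of~$W$ can have such scores; hence all of them get above~$c$. For the same reason, a player with a score above~$c$ is a leader and never moves again. This proves the first claim.

The initial scores differ by less than~$\Delta$ and one of them is at most~$c$. Thus the final score of each $i\in W$ lies in $(c,c+\Delta)$. The score~$c$ belongs to the level $z=\Delta\lfloor M_{(k+1)}/\Delta\rfloor$, so that $Y_i\in\{z,z+\Delta\}$. This implies~\eqref{eq:outcome}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eq}\,(i).]
Suppose that all players other than~$i$ use the laggard strategy. We claim that the prize of player~$i$ is at most $R_{\rho^i_0}$, whatever she does. Let $J$ be the set of the $\rho^i_0-1$ players whose initial ceiling is higher than hers. Before being ruined, a player $j\in J$ must move from the score~$C^j_0$. In that period she is the last solvent player, although the score of~$i$ is lower. Hence $i$ is already ruined.

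If $i$ is eventually ruined, she therefore finishes behind all of~$J$, and the claim holds. Otherwise, all of $J\cup\{i\}$ remain solvent. If the contest closes, it follows that $\rho^i_0\le k$, and the claim is trivial. If it does not close, the last solvent player in period~$T$ declines to move and must therefore be~$i$. Again she finishes behind all of~$J$.

When all players use the laggard strategy, the claim applies to each of them. The prizes and their upper bounds have the same sum, so each player~$i$ receives exactly $R_{\rho^i_0}$. The profile is thus an equilibrium. Some player moves in each period until the contest closes, and she is never a leader, so Lemma~\ref{le:outcome} yields~\eqref{eq:outcome}.
\end{proof}

\subsection{Characterizing All Equilibria}

\begin{proof}[Proof of Theorem~\ref{th:eq}\,(ii).]
Suppose that in some equilibrium the contest stays open with positive probability. The pair $(\pi,Y)$ takes countably many values. Hence there is a value $(p,z)$ with $P(\pi=p,Y=z)>0$ such that $z$ has $m>k$ positive entries. Let $i$ be the last solvent player in this configuration and $A_t=\{\pi=p,Z_t=z\}$. Then $P(A_t)\to P(\pi=p,Y=z)$, and
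\[
q:=P(\rho^i_t\le k\mid A_t)
\]
is positive and independent of~$t$, whenever $P(A_t)>0$.

Let $B_t\supseteq A_t$ be the event that at time~$t$ the contest is open and $i$ is the last solvent player. She observes whether $B_t$ occurs. Consider the deviation where she switches to the safe strategy at time~$t$ on~$B_t$, and otherwise keeps her strategy. Denote her prizes in equilibrium and under the deviation by $\xi$ and~$\xi'$. They coincide outside~$B_t$.

Let $m_t$ be the number of solvent players at time~$t$. On~$B_t$ we have
\begin{equation}\label{eq:nothing}
\xi'\ge R_{m_t},
\end{equation}
because the players who are already ruined stay behind her. On $B_t\cap\{T\le t\}$, where $T$ refers to the equilibrium play, we have $\xi=R_{m_t}$. On $A_t\cap\{\rho^i_t\le k\}$, Lemma~\ref{le:safe} gives $\xi'=R_1$. Therefore
\[
\xi'-\xi\ge (R_1-R_m)1_{A_t\cap\{\rho^i_t\le k\}}-(R_1-R_n)1_{\{T>t\}}.
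\]
The right-hand side has expectation $(R_1-R_m)qP(A_t)-(R_1-R_n)P(T>t)$. As $R_1>R_m$, this is positive for large~$t$, a contradiction.
\end{proof}

The ranking of the ruined players entered this proof only through~\eqref{eq:nothing}, which is trivial for a cut-off.

\begin{proof}[Proof of Theorem~\ref{th:eq}\,(iii).]
We may assume that $R_1=1$ and $R_n=0$. By Lemma~\ref{le:safe}, a player~$i$ who uses the safe strategy wins on $\{i\in W\}$. If all her opponents use it, they take all $k$ prizes on $\{i\notin W\}$. Hence the safe profile is an equilibrium.

Now fix an arbitrary equilibrium. The expected prize of each player~$i$ is at least $P(i\in W)$, since she could use the safe strategy. Both the expected prizes and these probabilities add up to~$k$. Thus her expected prize equals $P(i\in W)$.

We claim that a.s.\ no leader ever moves. If this fails, let $t$ be the first period in which a leader moves with positive probability. There are players $i,j$ and an event $A\in\cH_t$ with $P(A)>0$ on which the contest is open at time~$t$, player~$i$ is a leader and moves, and player~$j$ has rank $k+1$. Let $j$ deviate as follows: she keeps her strategy before period~$t$, waits in period~$t$, and uses the safe strategy afterwards. This changes neither the play before period~$t$ nor the actions of the others in period~$t$. By the minimality of~$t$, she a.s.\ never moves as a leader. Lemma~\ref{le:safe} shows that on $\{j\in W\}$ she wins and $\rho^j_t\le k$.

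It suffices to find an event of positive probability on which she wins although $\rho^j_t>k$. On~$A$, let $a$ be the score of player~$i$ at time~$t$. Exactly one of the possible scores of player~$j$ lies in $(a-\Delta,a)$; call it~$b$. Her current score is below~$a$ and hence at most~$b$. Consider the following conditions on the unused walks at time~$t$:
\begin{itemize}[itemsep=0pt]
\item the walk of player~$i$ descends straight to zero;
\item the ceiling of player~$j$ equals~$b$;
\item the ceilings of the other $k-1$ leaders exceed~$a$;
\item the walks of the remaining solvent players descend straight to zero.
\end{itemize}
Given~$\cH_t$, these conditions are independent and have positive probability on~$A$. When they hold, the players with a ceiling above~$b$ are exactly the $k$ leaders, so $\rho^j_t=k+1$. In period~$t$ player~$i$ moves and player~$j$ waits, whence
\[
C^i_{t+1}=a-\Delta<b=C^j_{t+1}.
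\]
Thus $j$ is solvent at time $t+1$ and $\rho^j_{t+1}\le k$. She wins by Lemma~\ref{le:safe} with $s=t+1$. The deviation yields strictly more than $P(j\in W)$, and this contradiction proves the claim.

The contest closes by~(ii). Lemma~\ref{le:outcome} now gives the final levels as a function of the walks and~$\pi$ alone, as well as~\eqref{eq:outcome}.
\end{proof}

\section{Optimal Reward Design}\label{se:design}

Fix a target rank $1\le k<n$ and consider a principal who wants to maximize $E[Y_{(k)}]$. In the mean field game with target quantile~$\alpha$, the optimal reward is the cut-off at~$\alpha$ and the optimal performance is $h^{-1}(1/\alpha)$; see \cite[Theorem~4.1]{NZ}. The corresponding $n$-player design is the cut-off at~$k$. We compare it with a planner who faces neither incentive constraints nor ticks.

Let $(\cF^i_s)$ be the filtration of~$X^i$; all $\sigma$-fields are completed. A \emph{plan} is a vector $\tau=(\tau_1,\dots,\tau_n)$ of finite random times such that
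\begin{equation}\label{eq:plan}
\{\tau_1\le s_1,\dots,\tau_n\le s_n\}\in\sigma(U,\pi)\vee\cF^1_{s_1}\vee\dots\vee\cF^n_{s_n}
\quad\text{for all }s\in\R^n_+ .
\end{equation}
Its final levels are $Y^\tau_i=X^i_{\tau_i}$. Plans are the randomized stopping points of multiparameter optimal stopping~\cite{MV}. They cover any procedure that runs the processes in an adaptive order without anticipating them. In particular, they cover the play of any contest, for any prizes and any feedback.

\begin{theorem}\label{th:planner}
Let $\mu\le0$ and let $\varphi:\R_+\to\R$ be continuous, increasing and concave. Then
\[
\max_\tau E[\varphi(Y^\tau_{(k)})]=E[\varphi(M_{(k+1)})],
\]
where the maximum is over all plans. One plan is optimal for all~$\varphi$.
\end{theorem}

\begin{proof}
Fix a plan, write $Y=Y^\tau$, and let $b>0$. We first show that
\begin{equation}\label{eq:icv}
E[h(Y_{(k)})\wedge b]\le E[h(M_{(k+1)})\wedge b].
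\end{equation}
Let $I_i$ be the indicator that $Y_i$ is among the $k$ largest final levels, with ties broken by the index. Let $\cG^i_s$ be generated by $\cF^i_s$, $U$, $\pi$ and the entire paths $X^j$, $j\ne i$. By~\eqref{eq:plan}, $\tau_i$ is a stopping time for $(\cG^i_s)$ and the whole vector~$\tau$ is $\cG^i_{\tau_i}$-measurable. Hence so is~$I_i$. The process $X^i$ has the strong Markov property in this filtration, so that $M_i'=\sup_{s\ge\tau_i}X^i_s$ satisfies
\[
h(Y_i)\wedge b=b\,P\big(h(M_i')\ge b\,\big|\,\cG^i_{\tau_i}\big).
\]
Set $N=\#\{i:h(M_i)\ge b\}$. Using $M_i'\le M_i$ and $\sum_i I_i=k$, we obtain
\[
k\,E[h(Y_{(k)})\wedge b]\le\sum_i E[I_i\,(h(Y_i)\wedge b)]
=b\,E\Big[\sum_i I_i1_{\{h(M_i')\ge b\}}\Big]\le b\,E[N\wedge k].
\]
Next, $N\wedge k$ counts how many of the $k$ largest maxima satisfy $h(M_i)\ge b$. Given $M_{(k+1)}=y$, these $k$ maxima, listed in random order, are i.i.d.\ with the law of $M_1$ conditioned to exceed~$y$. By~\eqref{eq:pareto}, each satisfies the inequality with probability $1\wedge(h(y)/b)$. Thus $b\,E[N\wedge k]=k\,E[h(M_{(k+1)})\wedge b]$, which proves~\eqref{eq:icv}. By monotone convergence, \eqref{eq:icv} also holds for $b=\infty$.

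The function $\varphi\circ h^{-1}$ is continuous, increasing and concave. It is therefore of the form $w\mapsto\varphi(0)+\int(w\wedge b)\,\lambda(db)$ for a measure $\lambda$ on $(0,\infty]$. Integrating~\eqref{eq:icv} yields $E[\varphi(Y_{(k)})]\le E[\varphi(M_{(k+1)})]$.

To attain the bound, stop the $n-k$ processes with the smallest maxima at absorption, and the others when they first reach $M_{(k+1)}$. Then $Y_{(k)}=M_{(k+1)}$. The maxima are a.s.\ distinct, so the event in~\eqref{eq:plan} occurs if and only if there are $n-k$ processes $X^i$ that are absorbed by their times~$s_i$, and each other process $X^j$ has reached the largest of their maxima by time~$s_j$. This is determined by the paths up to~$s$, so we have defined a plan.
\end{proof}

We denote the first-best performance by
\[
v_{n,k}=\max_\tau E[Y^\tau_{(k)}]=E[M_{(k+1)}].
\]

\begin{theorem}\label{th:design}
Let $\mu\le0$ and $1\le k<n$. Consider any tick~$\Delta$ and any rank feedback.
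\begin{enumerate}
\item For the cut-off at~$k$, every equilibrium satisfies $v_{n,k}-\Delta\le E[Y_{(k)}]\le v_{n,k}$.
\item If $\mu=0$, then $v_{n,k}=nx_0/k$ is the mean field value for $\alpha=k/n$. If $\mu<0$ and $k\ge2$, then
\[
0\le h^{-1}(n/k)-v_{n,k}\le\frac{x_0\,n(n-k)}{2k^2(k-1)} .
\]
\item For a reward vector with $R_1>R_k$, every equilibrium satisfies $Y_{(k)}=0$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows from Theorems~\ref{th:eq}\,(iii) and~\ref{th:planner}. Part~(iii) follows from Theorem~\ref{th:eq}\,(ii), because $k(R)<k$.

By~\eqref{eq:pareto}, the variables $1/h(M_i)$ are uniform on $[0,1]$, so $1/h(M_{(k+1)})$ has the Beta$(k+1,n-k)$ distribution. It follows that
\[
E[h(M_{(k+1)})]=\frac nk,\qquad
\operatorname{Var}(h(M_{(k+1)}))=\frac{n(n-k)}{k^2(k-1)}\quad\text{for }k\ge2.
\]
This settles~(ii) for $\mu=0$. For $\mu<0$, we have $0\le-(h^{-1})''\le(1-e^{-\gamma x_0})^2/\gamma\le x_0$ on $[1,\infty)$, and the claim follows by Taylor expansion at~$n/k$.
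\end{proof}

Thus no choice of prizes and feedback improves on the mean field design by more than one tick, and the tick can be chosen freely. The design uses no knowledge of $\mu$ or~$\sigma$. It is, however, essential that the $k$ prizes be equal: by~(iii), an arbitrarily small bonus for the first rank reduces the performance at a rank $k\ge2$ to zero.

\begin{remark}
For $\mu=0$, the result extends to all objectives $\sum_j w_jE[Y_{(j)}]$ with $w_j\ge0$. Under any plan, the numbers $E[Y_{(j)}]$ decrease in~$j$ and have sum at most~$nx_0$. Summation by parts bounds the objective by $nx_0\max_k(w_1+\dots+w_k)/k$. If the maximum is attained at some $k<n$, the cut-off at~$k$ achieves this bound up to $\Delta\sum_jw_j$. If it is attained at $k=n$, no gambling is needed. For $\mu>0$, there is no first-best to implement, as the planner's value is infinite: she can let all processes run for a long time.
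\end{remark}

We now compare with the private contest. For the cut-off $R_j=1_{\{j\le k\}}$, its unique symmetric equilibrium is given in \cite[Proposition~2.3]{NZdesign}. The final levels are i.i.d.\ and can be represented as
\begin{equation}\label{eq:private}
h(Y_i)=\frac nk\,g_n(V_i),\qquad
g_n(y)=\sum_{j=1}^k\binom{n-1}{j-1}y^{n-j}(1-y)^{j-1},
\end{equation}
where the $V_i$ are i.i.d.\ uniform on $[0,1]$. More generally, players who stop on the basis of their own processes and private randomization have independent final levels with $E[h(Y_i)]\le1$, with or without pauses and ticks. Bounds on order statistics under such constraints are studied in~\cite{Papadatos}; we give a direct proof of the estimate that we need.

\begin{proposition}\label{pr:private}
Let $\mu\le0$ and $k=k_n$, where $k_n/n\to\alpha\in(0,1)$.
\begin{enumerate}
\item In the private equilibrium~\eqref{eq:private}, $h(Y_{(k)})$ converges in law to the uniform distribution on $[0,1/\alpha]$. For $\mu=0$, it follows that $E[Y_{(k)}]/v_{n,k}\to1/2$.
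\item There is $\kappa>0$ such that for all large~$n$ and all independent $Y_1,\dots,Y_n\ge0$ with $E[h(Y_i)]\le1$,
\[
E[Y_{(k)}]\le v_{n,k}-\kappa\sqrt{\log n/n}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $g_n$ is the cdf of the $k$-th largest of $n-1$ independent uniform variables. Let $V'$ have this cdf, so that $g_n(V')$ is uniform. The law of $V_{(k)}$ has density $ny/(n-k)$ with respect to the law of~$V'$. As $V'\to1-\alpha$ in~$L^1$, the total variation distance between the two laws tends to zero. Hence $g_n(V_{(k)})$ is asymptotically uniform. It is also bounded, so its mean tends to~$1/2$.

(ii) By Jensen's inequality and Theorem~\ref{th:design}\,(ii), and since $(h^{-1})'$ is bounded away from zero on bounded sets, it suffices to show that $n/k-E[h(Y_{(k)})]$ is at least a positive multiple of $\sqrt{\log n/n}$. Let $N_w=\#\{i:h(Y_i)>w\}$ have mean $m_w$ and variance $s_w^2\le m_w$. Then $\int_0^\infty m_w\,dw\le n$ and $E[h(Y_{(k)})]=\int_0^\infty P(N_w\ge k)\,dw$. Fix $1<a<b<1/\alpha$.

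If $m_b\le k/2$, Chebyshev's inequality gives $P(N_w\ge k)\le4m_w/k^2$ for $w\ge b$. Then $E[h(Y_{(k)})]\le b+4n/k^2$, and the claim follows from $b<1/\alpha$.

Suppose that $m_b>k/2$. For $w\in[a,b]$ we have $m_w>k/2$ and $P(h(Y_i)>w)\le1/a$, so that $(1-1/a)k/2\le s_w^2\le n$. Since $N_w/k\ge1_{\{N_w\ge k\}}$ for all~$w$,
\[
\frac nk-E[h(Y_{(k)})]\ge\int_a^bD_w\,dw,\qquad D_w:=E\big[N_w/k-1_{\{N_w\ge k\}}\big].
\]
Fix $w\in[a,b]$. If $m_w-k\ge\frac12s_w\sqrt{\log n}$, then $D_w\ge(m_w-k)/k$ is at least a positive multiple of $\sqrt{\log n/n}$. Otherwise, the Berry--Esseen theorem yields
\[
P(N_w<k)\ge\Phi\big(-\tfrac12\sqrt{\log n}\big)-C/s_w\ge n^{-1/4}
\]
for large~$n$, where $\Phi$ is the standard normal cdf and $C$ is a universal constant. Moreover, $P(N_w<k/4)\le16n/k^2$ by Chebyshev's inequality. Thus, for large~$n$,
\[
D_w\ge\tfrac14P(k/4\le N_w<k)\ge\tfrac18n^{-1/4}.
\]
All bounds are uniform in~$w$ and in the laws of the~$Y_i$, which completes the proof.
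\end{proof}

\section{Convergence to the Mean Field}\label{se:limit}

Let $R:[0,1]\to\R_+$ be a \emph{reward function} in the sense of~\cite{NZ}; that is, nonincreasing and right-continuous with $R(0)>R(1-)=R(1)$. Set $\bar R=\int_0^1R(r)\,dr$. By \cite[Theorem~2.2]{NZ}, the mean field game with $\mu\le0$ has a unique equilibrium~$F^*$. Its cdf is
\begin{equation}\label{eq:MFE}
F^*(x)=1\wedge\inf\big\{y\in[0,1]:R(1-y)>R(1)+(\bar R-R(1))h(x)\big\},\qquad x\ge0.
\end{equation}
Let $\alpha\in[0,1)$ be the length of the interval $\{R=R(0)\}$. We call $R$ a \emph{cut-off} if it takes only two values. Define
\[
G_\alpha=(1-\alpha)\delta_0+\alpha\delta_{h^{-1}(1/\alpha)}\quad\text{for }\alpha>0,\qquad G_0=\delta_0 .
\]
If $R$ is a cut-off, \eqref{eq:MFE} shows that $F^*=G_\alpha$.

\subsection{Convergence of the $n$-Player Equilibria}

For large~$n$, the numbers $R_j=R(j/n)$ form a reward vector. Choose any ticks $\Delta_n\to0$ and any rank feedback for each~$n$. Given an equilibrium of the $n$-player contest, let $\nu_n=\frac1n\sum_i\delta_{Y_i}$ be the empirical distribution of the final levels. We write $d$ for the L\'evy distance.

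\begin{theorem}\label{th:limit}
Let $\mu\le0$ and let $R$ be a reward function.
\begin{enumerate}
\item If $R$ is a cut-off, then $d(\nu_n,F^*)\to0$ in probability for every sequence of equilibria.
\item If $R$ is not a cut-off, there is $\eta>0$ such that for all large~$n$, every equilibrium satisfies $d(\nu_n,F^*)\ge\eta$ a.s.
\item The laggard equilibria satisfy $d(\nu_n,G_\alpha)\to0$ in probability. If $\alpha=0$, for instance if $R$ is strictly decreasing, this holds for every sequence of equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_n$ be the number of top prizes in the $n$-player contest. We have $k_n/n\to\alpha$. For $\alpha>0$, this holds because $R(1/n)=R(0)$ for large~$n$. For $\alpha=0$, any $r>0$ satisfies $R(r)<R(0)$; by right-continuity, $R(r)<R(1/n)$ and thus $k_n<rn$ for large~$n$. Theorem~\ref{th:eq}\,(ii) shows that in every equilibrium,
\begin{equation}\label{eq:atom}
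\nu_n(\{0\})\ge1-k_n/n\to1-\alpha .
\end{equation}
This proves~(iii) for $\alpha=0$. If $\alpha>0$, then $M_{(k_n+1)}\to h^{-1}(1/\alpha)$ in probability, by~\eqref{eq:pareto} and the law of large numbers. Hence $\nu_n\to G_\alpha$ whenever \eqref{eq:outcome} holds for all large~$n$. In view of Theorem~\ref{th:eq}\,(i) and~(iii), this gives the rest of~(iii), as well as~(i).

By~\eqref{eq:MFE}, $F^*(0)$ is the length of the interval $\{R=R(1)\}$. If $R$ is not a cut-off, it takes a third value, and right-continuity implies that $R(1)<R<R(0)$ on an interval of positive length. Thus $F^*(0)<1-\alpha$, and we can choose $\eta>0$ with
\begin{equation}\label{eq:eta}
F^*(2\eta)+\eta<1-\alpha .
\end{equation}
Any distribution~$\nu$ with $\nu([0,\eta])>F^*(2\eta)+\eta$ satisfies $d(\nu,F^*)\ge\eta$. Now (ii) follows from~\eqref{eq:atom}.
\end{proof}

For example, let $\mu=0$ and $R(r)=1-r$. The mean field equilibrium is uniform on $[0,2x_0]$, and it is the limit of the private equilibria. Under rank feedback, every equilibrium leaves at most one player solvent. In the laggard equilibrium, her expected final level is within one tick of~$nx_0$.

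\subsection{Other Rankings of the Ruined Players}

Theorem~\ref{th:eq}\,(ii) uses that a player who is ruined stays ahead of those ruined before her. In~\cite{NZ}, ruined players share their prizes through a lottery. The last result shows that the failure of convergence does not depend on our convention, provided that the tick is small. The point is that a player can keep her rank by stopping just above zero.

\begin{proposition}\label{pr:ties}
Let $\mu\le0$. Fix $n$ and a reward vector~$R$, let $k=k(R)$, and let the ruined players be ordered among themselves by an arbitrary rule.
\begin{enumerate}
\item For every $\eps>0$, the contest with the public leaderboard has an $\eps$-equilibrium for all sufficiently small ticks.
\item For any sequence of $\eps$-equilibria along which $\eps\to0$ and $\Delta\to0$, we have $Y_{(k+1)}\to0$ in probability. The rank feedback and the rule may vary along the sequence.
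\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $R_1=1$ and $R_n=0$.

(i) Let $\theta\in(0,1)$. For small~$\Delta$ there are multiples $0=\ell_n<\ell_{n-1}<\dots<\ell_k$ of~$\Delta$ such that $h(\ell_k)\le\theta$ and $h(\ell_m)\le\theta h(\ell_{m-1})$ for $k<m\le n$. Initially, all players are called active. At the start of each period, the following step is repeated as often as possible: if $m>k$ players are active and the one with the lowest score has a level of at most~$\ell_m$, she is retired. If more than $k$ players remain active, the one with the lowest score is required to move. Everyone else is required to wait.

Suppose that all players other than~$i$ comply, and let $J$ be the set of players with a higher initial ceiling than hers. Outside an event of probability at most~$n\theta$, no walk returns to~$x_0$ after hitting~$\ell_k$; we argue on the complement of that event. While $i$ is active, no $j\in J$ moves from the score~$C^j_0$. Hence the players in~$J$ stay above~$\ell_k$ and remain active during that time.

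Suppose that $i$ is never retired. If the number of active players falls to~$k$, then $\rho^i_0\le k$. If it does not, the active players are solvent, the contest stays open, and in period~$T$ she must be the active player with the lowest score. Then she finishes behind all of~$J$. In both cases her prize is at most $R_{\rho^i_0}$.

Suppose that $i$ is retired when $m$ players are active. From then on, the players in~$J$ move only from levels above~$\ell_{m-1}$, so they never fall below that level. The probability that $i$ is retired and that her unused walk then reaches the corresponding level~$\ell_{m-1}$ is at most~$\theta$. Unless this happens, she finishes behind all of~$J$.

Altogether, her expected prize is at most $E[R_{\rho^i_0}]+(n+1)\theta$, for any strategy. When everyone complies, the expected prizes add up to $\sum_iE[R_{\rho^i_0}]$, so hers is at least $E[R_{\rho^i_0}]-(n-1)(n+1)\theta$. Thus compliance is an $n(n+1)\theta$-equilibrium.

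(ii) Set $Y_{(n+1)}=0$. We fix $k<j\le n$ and show that $Y_{(j+1)}\to0$ in probability implies the same for~$Y_{(j)}$. The result then follows by downward induction.

Let $0<a<L$ and $\Delta\le1\wedge(a/4)$. Let $B^i_t$ be the event that at time~$t$, player~$i$ has rank~$j$ and a level above~$a$. The contest is open on this event. Consider the deviation where on~$B^i_t$, she moves until her level is at most $a/2$ or at least~$2L$, and then waits forever. Her level stays above~$a/4$.

Let $D$ be the event that the unused walk of some player ranked below~$j$ at time~$t$ reaches~$a/4$. On $B^i_t\setminus D$, the deviation yields at least~$R_j$. Moreover,
\[
P(D\mid\cH_t)\le n\,\psi\big((Z_t)_{(j+1)}\big),\qquad\psi(x):=1\wedge\frac{h(x)}{h(a/4)},
\]
where $(Z_t)_{(n+1)}=0$. Let $H$ be the event that her unused walk reaches $[2L,\infty)$ before $[0,a/2]$ and no other unused walk reaches $[2L,\infty)$. On $B^i_t\cap H$ the deviation yields~$1$, whether or not the contest closes in the meantime. Convexity gives $h(L)/h(2L)\le1/2$, so that on $B^i_t\cap\{(Z_t)_{(1)}\le L\}$,
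\[
P(H\mid\cH_t)\ge q:=2^{1-n}\,\frac{h(a)-h(a/2)}{h(2L+1)}>0 .
\]
Her original prize is~$R_j$ on $B^i_t\cap\{T\le t\}$. The gain from the deviation is therefore at least
\[
1_{B^i_t}\big[(1-R_j)1_H-1_D-2\cdot1_{\{T>t\}}\big],
\]
and its expectation is at most~$\eps$. The events $B^1_t,\dots,B^n_t$ partition $\{(Z_t)_{(j)}>a\}$. Summing over~$i$ and letting $t\to\infty$, we obtain
\[
(1-R_j)\,q\,P\big(Y_{(j)}>a,\;Y_{(1)}\le L\big)\le n\eps+nE[\psi(Y_{(j+1)})].
\]
The right-hand side tends to zero along the sequence, while $q$ is fixed and $R_j<1$. As $P(Y_{(1)}>L)\le n/h(L)$ and $L$ is arbitrary, it follows that $P(Y_{(j)}>a)\to0$.
\end{proof}

Return to a reward function that is not a cut-off. By Proposition~\ref{pr:ties}, there are $\bar\eps_n,\bar\Delta_n>0$ such that all $\bar\eps_n$-equilibria with a tick below~$\bar\Delta_n$ satisfy $P(Y_{(k_n+1)}>1/n)\le1/n$. With $\eta$ as in~\eqref{eq:eta}, they satisfy $d(\nu_n,F^*)\ge\eta$ with probability tending to one. This holds for any ranking of the ruined players, and such approximate equilibria exist under the public leaderboard when the tick is small enough. We make no claim for tolerances or ticks that decay more slowly. For cut-off rewards no such restriction arises: by Remark~\ref{rk:rules}, Theorems~\ref{th:design}\,(i) and~\ref{th:limit}\,(i) hold as stated under any ranking of the ruined players.

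\end{document}
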